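# Exponential slowdown of alternating two-stage methods with varying numbers of inner iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the shifted alternating two-stage method for consistent linear systems with an irreducible singular M-matrix, a regular outer splitting and weak regular inner splittings. For every fixed shift we construct sparse Markov chains of order $n$ with the following property. With two processes, the error is halved in $O(n)$ outer iterations if one symmetric Gauss–Seidel inner iteration is always used, and in $\Theta(n^2)$ if two are always used. A periodic alternation of the two choices needs $e^{\Theta(n)}$ outer iterations. We also determine how the worst case depends on the switching frequency. Let $K$ be the product of a condition number of the outer splitting and one of the inner splittings. If the count alternates between one and two every $d$ steps, the worst halving time over problems with $K\le\Lambda$ is $\Lambda^2\exp(\Theta(\min\{d,\Lambda^2/d\}))$ for large $\Lambda$, up to constants depending only on the shift. The upper bounds are independent of the order of the matrix and allow overlapping weights.

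## 1. Introduction

Let

$$Ax=b \tag{1}$$

be a consistent linear system in which $A$ is an irreducible singular M-matrix of order $n\ge2$. The main instance is the computation of the stationary distribution of a Markov chain.

Take a regular splitting $A=M-N$, weak regular splittings $M=P_i-Q_i=R_i-S_i$, and nonnegative diagonal matrices $E_i$, $1\le i\le r$, with sum $I$. We call these data an *admissible problem*. A *schedule* $q$ prescribes a number $q(i,l)\ge1$ of inner iterations for process $i$ at outer step $l$. Put

$$J=M^{-1}N,\qquad H_i=R_i^{-1}S_iP_i^{-1}Q_i,\qquad H^{(l)}=\sum_{i=1}^rE_iH_i^{q(i,l)}.$$

The alternating two-stage method of Migallón, Migallón and Penadés [1], with shift $\delta\in(0,1)$, is

$$x^{(l+1)}=x^{(l)}+\delta(I-H^{(l)})M^{-1}(b-Ax^{(l)}),\qquad l=0,1,\dots. \tag{2}$$

Its iteration matrices are

$$U_l=(1-\delta)I+\delta T^{(l)},\qquad T^{(l)}=H^{(l)}+(I-H^{(l)})J. \tag{3}$$

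Theorem 12 of [1] proves that (2) converges for *stationary* schedules, those independent of $l$. Theorem 13 of [1] treats bounded non-stationary schedules for the unshifted method. It assumes that all the matrices $T^{(l)}(I-T^{(l)})(I-T^{(l)})^{\#}$ are contractions in a common norm; see also [2–4]. Neither theorem says how many iterations a variable schedule can cost.

For a nonsingular M-matrix, the usual weighted maximum norm bound for one inner iteration holds for every schedule; cf. [5]. One might therefore hope to complete the singular theory with a rate comparable to the stationary rates. We show that this is impossible, and we determine the size of the loss.

Let $q_d$ be the schedule in which all processes use one inner iteration for $d$ outer steps, then two for $d$ outer steps, and so on. We measure convergence by the number $\nu(q)$ of outer steps needed to halve the error modulo the null space. The problem enters through a condition number $K$, defined in Section 2. For fixed $\delta$ and admissible problems we prove the following.

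- Every schedule, bounded or not, converges, and $\nu(q)\le e^{O(K)}$ (Theorem 1).
- For $\Lambda\ge32$, the worst value of $\nu(q_d)$ subject to $K\le\Lambda$ is $\Lambda^2\exp(\Theta(\min\{d,\Lambda^2/d\}))$, up to constant factors. Directed cycles attain it (Theorem 2).
- There are problems of order $n$ on which the schedules $q\equiv1$, $q\equiv2$ and a suitable $q_d$ have halving times $O(n)$, $\Theta(n^2)$ and $e^{\Theta(n)}$ (Theorem 3).

Comparison theorems for stationary splittings are known to fail for singular matrices [6,7]. Convergence of (2) for bounded schedules can be deduced from the theory of products of stochastic matrices [8]. The general estimates of that theory depend on the order and on the smallest positive entries; see [9, Proposition 2.13].

Slow behavior caused by switching is known for random walks and averaging algorithms on changing graphs [10–12], with exponential lower bounds in [10,11]. In those constructions the graph or its weights change with time. Here the matrix and all splittings are fixed, and the only freedom is to solve the inner systems more accurately at some steps. The closest result we know for a fixed chain is due to Boczkowski, Peres and Sousi [13]. They show that a time-independent change of holding probabilities can move a mixing time between orders $n^{3/2}$ and $n^2$. We know of no earlier exponential lower bound for (2), nor of matching bounds in terms of the switching time.

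Several ingredients are borrowed. The trap in Section 4 is an instance of the classical phase locking of circle maps. The use of laps of different lengths to speed up mixing appears in [13]. The relation between stopping rules and averaged powers is developed in [14]. Quadratic bounds for a single lazy chain are also known; see [15, Theorem 1.4] and the asymptotic regularity estimate in [16].

Section 2 collects definitions and tools. Section 3 contains the upper bounds, Section 4 the constructions and lower bounds, and Section 5 the conclusions.

## 2. Notation and preliminaries

The shift $\delta$ is fixed throughout. The letters $c,C$, with or without subscripts, denote positive constants that depend only on $\delta$. We write $e$ for the vector of ones, $\|\cdot\|$ for the maximum norm and $Y^{\#}$ for the group inverse. The largest modulus of an eigenvalue of $Y$ other than $1$ is $\gamma(Y)$. Stochastic means row stochastic. A splitting $A=M-N$ is regular if $M^{-1}\ge O$ and $N\ge O$, and weak regular if $M^{-1}\ge O$ and $M^{-1}N\ge O$.

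The null space of $A$ is spanned by a positive vector $v$. A similarity by $\mathrm{Diag}(v)$ preserves admissibility, so we assume that $Ae=0$. Then $J$ is stochastic. The matrices

$$W_i=(I-H_i)M^{-1}=R_i^{-1}+R_i^{-1}S_iP_i^{-1}$$

are nonnegative and have no zero row. Hence

$$(I-H^{(l)})J=\sum_{i=1}^rE_i\sum_{j=0}^{q(i,l)-1}H_i^jW_iN\ge O, \tag{4}$$

and $T^{(l)}$ and $U_l$ are stochastic.

Let $\operatorname{osc}(x)=\max_jx_j-\min_jx_j$. In the original variables this is the spread of the ratios $x_j/v_j$, so it measures componentwise relative error modulo the null space. For a matrix $Y$ with constant row sums, let

$$\tau(Y)=\max\{\operatorname{osc}(Yx):\operatorname{osc}(x)\le1\}.$$

This coefficient is submultiplicative. If $Y$ is stochastic, then $\|(I-Y)x\|\le\operatorname{osc}(x)\le2\|x\|$.

**Definition 1.** The *halving time* $\nu(q)$ is the least $L$ such that $\tau(U_{l+L-1}\cdots U_l)\le1/2$ for all $l\ge0$. If $q$ has period $p$ in $l$, its *asymptotic convergence factor* is $\gamma(U_{p-1}\cdots U_0)^{1/p}$.

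Along the iteration, the largest component of the error does not increase and the smallest does not decrease. Thus $\nu(q)<\infty$ implies convergence to a solution of (1) from every initial vector. If every product of $L$ consecutive iteration matrices has $\tau\le1-\alpha$, with $0<\alpha\le1$, then

$$\nu(q)\le L\lceil1/\alpha\rceil\le2L/\alpha. \tag{5}$$

**Definition 2.** Let $\kappa$ be the least constant such that $\operatorname{osc}(x)\le\kappa\|(I-J)x\|$ for all $x$. Put

$$\mu=\min\{\|w\|:\ w\ge0,\ (I-H_i)w\ge e\text{ for all }i\},\qquad K=\kappa\mu.$$

The number $\kappa$ is finite because $e$ spans the null space of $I-J$. It is within a factor two of Seneta's condition number $\tau((I-J)^{\#})$ [18]. The number $\mu$ is finite because a large multiple of $M^{-1}e$ is feasible, and $\mu\le1/(1-\beta)$ if all $\|H_i\|\le\beta<1$. Both numbers are at least one, and neither depends on the schedule.

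For a minimizer $w$ we have $H_i^jw\le w-e$ for all $j\ge1$. Therefore

$$(I-H^{(l)})w\ge e,\qquad \|(I-H^{(l)})^{-1}\|\le\mu. \tag{6}$$

Since $I-T^{(l)}=(I-H^{(l)})(I-J)$, it follows that

$$\operatorname{osc}(x)\le K\|(I-T^{(l)})x\|. \tag{7}$$

**Lemma 1** ([17,18]). *Let $Y$ be stochastic of order $m$.*

(a) *$\tau(Y)=1-\min_{j,j'}\sum_k\min\{Y_{jk},Y_{j'k}\}$, which is the largest total variation distance between two rows. Moreover, $\gamma(Y)\le\tau(Y)$.*

(b) *If $Y$ is irreducible and $\gamma(Y)<1$, then $\tau((I-Y)^{\#})\le m/(1-\gamma(Y))$. Consequently $\operatorname{osc}(x)\le 2m\|(I-Y)x\|/(1-\gamma(Y))$.*

By (a), if $Y\ge\alpha Z$ with $Z$ stochastic, then $1-\tau(Y)\ge\alpha(1-\tau(Z))$.

We also use the following form of optional stopping. If $(X_t)$ is a Markov chain with matrix $Y$ and $\sigma$ is a possibly randomized stopping time of finite mean, then

$$|\mathbb E_j\,x_{X_\sigma}-x_j|\le\mathbb E_j\sigma\,\|(I-Y)x\|. \tag{8}$$

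**Lemma 2** ([19–21]).

(a) *If $\xi$ is binomial with parameters $k\ge1$ and $\theta\in(0,1)$, then $\Pr(|\xi-\theta k|>t)\le2e^{-2t^2/k}$ for $t>0$. For $0\le j\le k$,*

$$\frac1{\sqrt{2k}}\exp\Big(-\frac{(j-\theta k)^2}{\theta(1-\theta)k}\Big)\le\Pr(\xi=j)\le\frac1{\sqrt{\theta(1-\theta)k}}.$$

(b) *A sum of $j$ independent variables, each uniform on $h\ge2$ consecutive integers, has a unimodal law whose largest probability is at most $2/(h\sqrt j)$.*

(c) *(Efron–Stein.) Let $Z$ be a square integrable function of finitely many independent variables. Let $Z^{(i)}$ result from replacing the $i$th variable by an independent copy. Then $\operatorname{Var}Z\le\frac12\sum_i\mathbb E(Z-Z^{(i)})^2$.*

The lower bound in (a) is the usual Stirling estimate, with relative entropy bounded by the $\chi^2$ distance. The next lemma is essentially known [14,16]; we prove the form we need.

**Lemma 3.** *Let $Y$ be stochastic, with $\operatorname{osc}(x)\le a\|(I-Y)x\|$ for all $x$.*

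(a) *If $m\ge2a$, then $\tau\big(\frac1m\sum_{j=0}^{m-1}Y^j\big)\le\frac12$.*

(b) *If $Y\ge\eta I$ with $0<\eta<1$, then $\tau(Y^k)\le a/\sqrt{k\eta}$ for $k\ge1$.*

**Proof.** Applying $I-Y$ to $\frac1m\sum_{j<m}Y^jx$ gives $(I-Y^m)x/m$, whose norm is at most $\operatorname{osc}(x)/m$. This proves (a).

For (b), write $Y=\eta I+(1-\eta)Z$ with $Z$ stochastic. Let $\beta_j$ be the binomial probabilities with parameters $k$ and $1-\eta$. Then

$$(I-Y)Y^k=(1-\eta)\sum_{j=0}^{k+1}(\beta_j-\beta_{j-1})Z^j.$$

By unimodality, the positive differences sum to $\max_j\beta_j$ and the negative ones to $-\max_j\beta_j$. Lemma 2(a) now gives $\|(I-Y)Y^kx\|\le\operatorname{osc}(x)/\sqrt{k\eta}$. □

## 3. Convergence

The upper bounds rest on one observation. Whatever the schedule, a chain driven by the matrices $U_l$ contains an exact copy of the chain with matrix $J$.

Let $V_0,V_1,\dots$ be any sequence of matrices of the form (3) for one admissible problem. By (4), each is a sum of three nonnegative matrices,

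$$V_t=(1-\delta)I+\delta\widetilde H_t+\delta(I-\widetilde H_t)J,$$

where $\widetilde H_t$ is the corresponding matrix $H^{(l)}$. Let $(X_t)$ move from time $t$ to time $t+1$ according to $V_t$. Mark the step as *idle*, *inner* or *outer* according to the summand used. Given the past, a step is idle with probability $1-\delta$.

**Lemma 4.** *There is a randomized stopping time $\sigma$ for the marked chain such that $\mathbb E_j\sigma\le K/\delta$ for all $j$, and the stochastic matrix $Z_{jk}=\Pr_j(X_\sigma=k)$ has $\tau(Z)\le1/2$.*

**Proof.** Let $\sigma_k$ be the time at which the $k$th outer step is completed, with $\sigma_0=0$. Put $D_t=(1-\delta)I+\delta\widetilde H_t$ and $\Gamma_t=D_0\cdots D_{t-1}$, with $\Gamma_0=I$. Then $\Pr_j(\sigma_1>t)=(\Gamma_te)_j$, and

$$\sum_{t=0}^{L-1}\Gamma_t(I-D_t)=I-\Gamma_L. \tag{9}$$

Apply (9) to the vector $w$ of (6). This gives $\delta\sum_{t<L}\Gamma_te\le w$. Thus $\mathbb E_j\sigma_1\le\mu/\delta$ and $\Gamma_L\to O$.

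The law of $X_{\sigma_1}$ is given by the matrix $\sum_t\Gamma_t(I-D_t)J$, which equals $J$ by (9). The same argument applies from any starting time. By the strong Markov property, $\mathbb E_j\sigma_k\le k\mu/\delta$, and the law of $X_{\sigma_k}$ is given by $J^k$.

Choose $k$ uniformly from $\{0,\dots,\lceil2\kappa\rceil-1\}$, independently of the chain, and set $\sigma=\sigma_k$. The mean of $k$ is at most $\kappa$, and Lemma 3(a) applied to $J$ gives $\tau(Z)\le1/2$. □

We say that a schedule has *dwell time* $d$ if the outer steps can be divided into consecutive intervals, each of length at least $d$, on which the vector $(q(1,l),\dots,q(r,l))$ is constant.

**Theorem 1.** *For every admissible problem and every schedule $q$, the shifted method (2) converges to a solution of (1) from any initial vector. Moreover:*

(a) *$\kappa/8\le\nu(q)\le e^{CK}$.*

(b) *If $q$ has period $p$, then $\nu(q)\le CK^2e^{Cp}$.*

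(c) *If $q$ has dwell time $d$, then $\nu(q)\le CK^2e^{CK^2/d}$.*

**Proof.** (a) Let $L=\lceil8K/\delta\rceil$. Write a product of $L$ consecutive iteration matrices as $V_0\cdots V_{L-1}$, extend the sequence arbitrarily, and apply Lemma 4. Markov's inequality gives $\Pr_j(\sigma>L)\le1/8$. Hence the matrix $Z'_{jk}=\Pr_j(\sigma\le L,\ X_\sigma=k)$ satisfies

$$\sum_k\min\{Z'_{jk},Z'_{j'k}\}\ge\tfrac12-\tfrac28=\tfrac14\qquad\text{for all }j,j'.$$

Requiring all steps between times $\sigma$ and $L$ to be idle shows that $V_0\cdots V_{L-1}\ge(1-\delta)^LZ'$. By Lemma 1(a) and (5),

$$\nu(q)\le8L(1-\delta)^{-L}\le e^{CK}.$$

This also proves convergence.

For the lower bound, let $\nu=\nu(q)$ and $\Pi=U_{\nu-1}\cdots U_0$. Since $O\le H^{(l)}\le T^{(l)}$, we have $\|I-H^{(l)}\|\le2$. Telescoping gives

$$\|x-\Pi x\|\le\sum_{l<\nu}\|(I-U_l)x\|\le2\nu\|(I-J)x\|.$$

Together with $\operatorname{osc}(x)\le\frac12\operatorname{osc}(x)+2\|x-\Pi x\|$, this yields $\kappa\le8\nu$.

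(b) Let $\Pi=V_0\cdots V_{p-1}$ be any product of $p$ consecutive iteration matrices. Extend $(V_t)$ periodically and put $\eta=(1-\delta)^p$. With $\sigma$ from Lemma 4, $\sigma'=\lceil\sigma/p\rceil$ is a randomized stopping time for the chain $(X_{pt})$, whose matrix is $\Pi$. Its mean is at most $K/\delta$.

Let $Z''$ be the matrix giving the law of $X_{p\sigma'}$. Idling until the end of the current period shows that $Z''\ge\eta Z$, so $\tau(Z'')\le1-\eta/2$. By (8),

$$\operatorname{osc}(x)\le(1-\eta/2)\operatorname{osc}(x)+\frac{2K}{\delta}\|(I-\Pi)x\|.$$

Since $\Pi\ge\eta I$, Lemma 3(b) applies with $a=4K/(\delta\eta)$. It gives

$$\nu(q)\le p\,\lceil64K^2\delta^{-2}\eta^{-3}\rceil\le CK^2e^{Cp}.$$

(c) Put $m=\lceil2K\rceil$. If $d<m$, then $K\le2K^2/d$ and (a) suffices.

Otherwise let $k=\min\{d,m^2\}\ge m$. Every product of $2k$ consecutive iteration matrices contains a factor $((1-\delta)I+\delta T)^k$, with $T$ one of the matrices $T^{(l)}$. Choose $m$ consecutive integers $j_0,\dots,j_0+m-1$ in $[0,k]$ that include $\lfloor\delta k\rfloor$. All are within $m$ of $\delta k$. The binomial expansion, Lemma 2(a) and $m\ge\sqrt k$ give

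$$((1-\delta)I+\delta T)^k\ge\alpha\,T^{j_0}\,\frac1m\sum_{j=0}^{m-1}T^j,\qquad \alpha=\frac1{\sqrt2}\exp\Big(-\frac{m^2}{\delta(1-\delta)k}\Big).$$

By (7) and Lemma 3(a), the left side has $\tau\le1-\alpha/2$. Thus $\nu(q)\le8k/\alpha$ by (5). The claim follows from $k\le m^2$ and $m^2/k\le1+m^2/d$. □

**Corollary 1.** *Any two schedules $q,q'$ for the same admissible problem satisfy $\nu(q')\le\exp(C\mu\,\nu(q))$. If $q'$ is stationary, then $\nu(q')\le C\mu^2\nu(q)^2$.*

**Proof.** Theorem 1(a) gives $K\le8\mu\,\nu(q)$. Apply (a) to $q'$, or (b) with $p=1$. □

## 4. Test problems and lower bounds

All our test problems use two processes, block Jacobi outer iterations and symmetric Gauss–Seidel inner iterations, without overlap.

Let $B$ be an irreducible stochastic matrix on a vertex set $\Omega$, and give each vertex one of two colors. Write $B=B_0+B_1$, where $B_0$ holds the entries joining vertices of equal color. We assume that $B_0^2=O$ and that every directed cycle of $B$ passes through a vertex called $0$. For $i=1,2$, set

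$$A=\begin{bmatrix}I&-I\\-B&I\end{bmatrix},\quad M=\begin{bmatrix}I&-I\\-B_0&I\end{bmatrix},\quad P_i=\begin{bmatrix}I&O\\-B_0&I\end{bmatrix},\quad R_i=\begin{bmatrix}I&-I\\O&I\end{bmatrix}. \tag{10}$$

The order is $n=2|\Omega|$. Let $E_i$ select both copies of the vertices of color $i$.

Group the unknowns by color, with first copies before second copies in each group. Then $M$ is the block diagonal part of $A$, and $P_i,R_i$ are the lower and upper triangular parts of $M$. Apart from the scalar normalization of the iterates, (2) is therefore the shifted Algorithm 4 of [1], with two processes, $1\times1$ inner blocks and a variable number of sweeps. A diagonal similarity brings $I-A$ to the column stochastic form used there.

**Lemma 5.** *Problem (10) is admissible, with $\mu\le2$ and $K\le8n=16|\Omega|$. If both processes use the same count, then $T^{(l)}$ maps every vector to one of the form $(f,f)$. On such vectors it acts as $B$ for one inner iteration, and as $\widehat B=B_1+B_0B_1$ for two.*

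**Proof.** The matrix $I-A$ is irreducible and stochastic. Direct multiplication gives

$$M^{-1}=\begin{bmatrix}I+B_0&I+B_0\\B_0&I+B_0\end{bmatrix},\qquad H_i=H=\begin{bmatrix}O&B_0\\O&B_0\end{bmatrix},\qquad J=\begin{bmatrix}\widehat B&O\\\widehat B&O\end{bmatrix}.$$

All the splittings are regular, and $H^2=O$. Two inner iterations thus give $T^{(l)}=J$, while one gives

$$T^{(l)}=\begin{bmatrix}B_1&B_0\\B_1&B_0\end{bmatrix}.$$

The vector $w=e+He$ shows that $\mu\le2$. The chain with matrix $I-A$ reaches the first copy of $0$ within $n$ steps. By (8),

$$\operatorname{osc}(x)\le2n\|Ax\|=2n\|M(I-J)x\|\le4n\|(I-J)x\|.$$

Hence $\kappa\le4n$. □

Write $Y_\delta=(1-\delta)I+\delta Y$. On vectors $(f,f)$, one period of $q_d$ acts as

$$\Pi=(\widehat B_\delta)^d(B_\delta)^d. \tag{11}$$

A step of the chain $\Pi$ consists of $\xi$ steps of $\widehat B$ followed by $\xi'$ steps of $B$, where $\xi,\xi'$ are independent binomial variables with parameters $d,\delta$. If $\tau(\Pi^t)>1/2$, then $\nu(q_d)>2dt$.

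We shall also need a standard estimate for a cyclic permutation matrix $Y$ of order $k\ge2$. The matrix $Y_\delta$ has an eigenvalue of squared modulus $1-4\delta(1-\delta)\sin^2(\pi/k)$. Lemma 1(a) and Bernoulli's inequality give $\tau((Y_\delta)^L)^2\ge1-L\pi^2/k^2$, so

$$\tau((Y_\delta)^L)\le\tfrac12\quad\Longrightarrow\quad L\ge\frac{3k^2}{4\pi^2}. \tag{12}$$

**Example 1.** Let $u\ge1$ be an integer, let $m\ge2$ be even, and put $g=15u$. Take $\Omega=\mathbb Z/mg\mathbb Z$, and let $B$ move $j$ to $j+1$. Let $F$ be the set of integers congruent modulo $g$ to one of $0,2,\dots,10u-2$.

Give $j$ and $j+1$ the same color exactly when $j\in F$. This is consistent, because the number $10um$ of color changes around the cycle is even. No two elements of $F$ are consecutive, so $B_0^2=O$. The matrix $I-A$ is itself a cyclic permutation matrix.

The chain $\widehat B$ moves $j$ to

$$\phi(j)=\begin{cases}j+2,&j\in F,\\ j+1,&j\notin F.\end{cases}$$

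Thus $\Pi$ moves $j$ to $G(j)=\phi^\xi(j)+\xi'$. Regarded as maps of $\mathbb Z$, both $\phi$ and $G$ are nondecreasing and commute with translation by $g$.

The second inner iteration speeds up the chain only on the arcs $[0,10u]+g\mathbb Z$. For suitable $d$, a trajectory at the rear of such an arc gains more from this than one at the front. The next lemma shows that the resulting compression outweighs the noise introduced by the shift.

**Lemma 6.** *In Example 1, suppose that $s=(30k+6)u$ satisfies $|\delta d-s|\le u/3$ for an integer $k\ge0$. Call $(\xi,\xi')$ good if both entries are within $2u/3$ of $s$, and put*

$$\varepsilon=4\exp\Big(-\frac{2u^2}{9d}\Big).$$

*The pair is good with probability at least $1-\varepsilon$. For a good pair,*

$$G([0,10u])\subseteq[0,10u]+(5k+1)g. \tag{13}$$

*If $\varepsilon\le1/5$, then $\nu(q_d)\ge d/(5\varepsilon)$.*

**Proof.** The probability estimate is Lemma 2(a) with $t=u/3$.

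The orbit of $0$ is given by $\phi^j(0)=2j$ for $0\le j\le5u$, by $\phi^j(0)=j+5u$ for $5u\le j\le10u$, and by $\phi^{j+10u}(0)=\phi^j(0)+g$. Write $\xi=s+\alpha$ and $\xi'=s+\beta$, with $|\alpha|,|\beta|\le2u/3$. Since $10u=\phi^{5u}(0)$,

$$\phi^\xi(0)=45ku+11u+\alpha,\qquad \phi^\xi(10u)=45ku+17u+2\alpha. \tag{14}$$

Consequently

$$G(0)-(5k+1)g=2u+\alpha+\beta\ge0,$$

$$G(10u)-(5k+1)g=8u+2\alpha+\beta\le10u.$$

Monotonicity gives (13).

After $t$ good steps, the chains started at $0$ and at $g$ lie in two fixed disjoint arcs of $\Omega$. Therefore $\tau(\Pi^t)\ge1-2t\varepsilon$. Taking $t=\lfloor1/(5\varepsilon)\rfloor\ge1/(10\varepsilon)$ proves the last claim. □

**Theorem 2.** *For $\Lambda\ge32$ and an integer $d\ge1$, let $\mathcal W(\Lambda,d)$ be the supremum of $\nu(q_d)$ over all admissible problems, of any order, with $K\le\Lambda$. Put $\lambda=\min\{d,\Lambda^2/d\}$. Then*

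$$c\,\Lambda^2e^{c\lambda}\le\mathcal W(\Lambda,d)\le C\Lambda^2e^{C\lambda}.$$

*The lower bound holds for a problem (10) in which $I-A$ is a cyclic permutation matrix. On that problem every stationary schedule has halving time at most $C\Lambda^2$.*

**Proof.** The schedule $q_d$ has period $2d$ and dwell time $d$. All the upper bounds therefore follow from Theorem 1(b) and (c).

For the lower bound, fix $\lambda_0$ sufficiently large in terms of $\delta$. Note that $\lambda\le\Lambda$.

*Case 1: $\lambda\le\lambda_0$.* Take a cycle of length $2\lfloor\Lambda/32\rfloor$ with alternating colors. Then $K\le\Lambda$, $B_0=O$ and $\widehat B=B$. By (12), $\nu(q_d)\ge c\Lambda^2$. This suffices because $\lambda$ is bounded.

*Case 2: $\lambda>\lambda_0$ and $d\ge\Lambda/1000$.* Put $u_0=\delta\Lambda/6000$, so that $1\le u_0\le\delta d/6$. Let $k\ge0$ be the largest integer with $\delta d/(30k+6)\ge u_0$. By maximality this quotient is at most $6u_0$. Use Example 1 with

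$$u=\Big\lceil\frac{\delta d}{30k+6}\Big\rceil\in[u_0,7u_0],\qquad m=2.$$

Then $K\le480u\le\Lambda$. Since $y=\Lambda^2/d$ exceeds $\lambda_0$,

$$|\delta d-(30k+6)u|\le30k+6\le\delta d/u_0\le u_0/3\le u/3.$$

Lemma 6 applies with $\varepsilon\le4e^{-c_1y}\le1/5$. It gives

$$\nu(q_d)\ge\frac{\Lambda^2}{20y}e^{c_1y}\ge\frac{c_1}{40}\Lambda^2e^{c_1y/2},$$

and $y\ge\lambda$.

*Case 3: $\lambda>\lambda_0$ and $d<\Lambda/1000$.* Here $\lambda=d$. Use Example 1 with

$$u=\lceil\delta d/6\rceil,\qquad m=2\lfloor\Lambda/(480u)\rfloor.$$

Then $18\le u\le d$, $K\le240um\le\Lambda$ and $m\ge\Lambda/(480d)>2$. Since $|\delta d-6u|\le6\le u/3$, Lemma 6 applies with $k=0$ and $\varepsilon\le4e^{-c_2d}\le1/5$. We claim that

$$\nu(q_d)\ge c\,dm^2/\varepsilon. \tag{15}$$

This gives $\nu(q_d)\ge c\Lambda^2e^{c_2d}/d\ge c\Lambda^2e^{c_2d/2}$, as required.

To prove (15), let $L=\lfloor1/\varepsilon\rfloor$, and let $\Psi$ be the composition of $L$ independent copies of the map $j\mapsto G(j)-g$ on $\mathbb Z$. We have $0\le G(j)-j\le3d$ and $g\ge5\delta d/2$. Hence each factor moves a point by at most $ag$, where $a=\lceil2/\delta\rceil$.

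By (13) and monotonicity, a good factor maps every interval $[ig,i'g+10u]$, with integers $i\le i'$, into itself. Any factor maps it into $[(i-a)g,(i'+a)g+10u]$. Every integer lies in such an interval of length less than $2g$. If $\zeta$ denotes the number of factors that are not good, it follows that

$$|\Psi(j)-j|\le(2+a\zeta)g\quad\text{for all }j,\qquad \mathbb E\zeta^2\le L\varepsilon+(L\varepsilon)^2\le2.$$

Now let $Z=\Psi_t\circ\dots\circ\Psi_1(0)$, where the $\Psi_i$ are independent copies of $\Psi$. Replacing $\Psi_i$ by an independent copy changes the position after the $i$th map by at most $(4+a\zeta_i+a\zeta_i')g$. This bound is an integer multiple of $g$. The later maps preserve it, because they are nondecreasing and commute with translation by $g$. Lemma 2(c) therefore gives

$$\operatorname{Var}Z\le C_2\,tg^2.$$

Take $t=\lfloor m^2/(80C_2)\rfloor$. If $t=0$, then $m$ is bounded and (15) follows from Lemma 6. Otherwise, Chebyshev's inequality gives $|Z-\mathbb EZ|<mg/4$ with probability at least $4/5$.

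After $tL$ steps, the chain $\Pi$ started at $0$ is at $Z+tLg$ modulo $mg$. Started at $mg/2$, it has the same law translated by $mg/2$. These two laws each put mass at least $4/5$ on one of two disjoint arcs. Hence $\tau(\Pi^{tL})\ge3/5$ and $\nu(q_d)>2dtL$, which proves (15). □

In Example 1 the schedule $q\equiv1$ already needs order $n^2$ steps. We now modify the cycle so that it needs only $O(n)$, while the trap remains intact.

**Example 2.** Let $d$ be large enough that $u=\lceil\delta d/6\rceil\ge18$, and put $h=\lfloor u/3\rfloor$. Start from Example 1 with $m=2$. For $1\le i\le h-1$, add vertices $y_i,y_i'$, both with the color of $10u+i$. Let $y_h$ denote the existing vertex $10u+h$. For $1\le i\le h-1$, define the transitions as follows:

- from $10u+i-1$, move to $y_i$ with probability $1/(h-i+1)$, and otherwise to $10u+i$;
- from $y_i$, move to $y_i'$, and from $y_i'$, move to $y_{i+1}$.

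The only new edges within a color are $y_i\to y_i'$, so $B_0^2=O$ still holds. Every directed cycle passes through $0$. The matrix $A$ has at most three nonzero entries in each row, and its order $n=60u+4(h-1)$ lies between $60u$ and $62u$.

**Theorem 3.** *For all sufficiently large $d$, depending on $\delta$, the problem of Example 2 has $\mu\le2$ and the following properties.*

(a) *For $q\equiv1$, $\nu(q)\le Cn$.*

(b) *For $q\equiv2$, $cn^2\le\nu(q)\le Cn^2$.*

(c) *$e^{cn}\le\nu(q_d)\le e^{Cn}$, and the asymptotic convergence factor of $q_d$ is at least $1-e^{-cn}$.*

**Proof.** The bound on $\mu$ and the upper bounds in (b) and (c) follow from Lemma 5 and Theorem 1.

(a) During a lap from $0$ to $0$, the chain $B$ enters the added path at each $y_i$, $i<h$, with probability $1/h$. This lengthens the lap by $h-i$. With probability $1/h$ it does not enter the path. Lap lengths are thus independent and uniform on $\{30u,\dots,30u+h-1\}$. From any vertex, the chain reaches $0$ within $31u$ steps.

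Let $\Sigma$ be the total length of $j=10^6$ laps. For a unimodal law on $\mathbb Z$, the total variation distance to its unit translate equals its largest probability. By Lemma 2(b) and $h\ge u/4$, translating $\Sigma$ by at most $31u$ changes its law by at most

$$\frac{62u}{h\sqrt j}\le\frac{248}{1000}<\frac14.$$

Take two copies of the chain with arbitrary starting vertices, and condition on their first visits to $0$. We can couple their next $j$ laps so that these end simultaneously with probability at least $3/4$. Let all later laps agree. This shows that $\tau(B^L)\le1/4$ for $L=31u(j+1)$.

By Lemma 5, the full matrix $T$ for one inner iteration has $\tau(T^{L+1})\le1/4$. Let $L'=\lceil2(L+1)/\delta\rceil$. By Chebyshev's inequality, a binomial variable with parameters $L',\delta$ is at most $L$ with probability at most $2/(L+1)\le1/4$. The binomial expansion then gives $\tau((T_\delta)^{L'})\le1/2$. Hence $\nu(q)\le L'\le Cn$.

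(b) Project $y_i$ and $y_i'$ to $10u+i$, and leave the original vertices fixed. Under this projection, every step of $\widehat B$ becomes a step of $\phi$. The orbit of $0$ under $\phi$ is a cycle of length $20u$. Projection does not increase total variation distance, so (12) gives $\nu(q)\ge3(20u)^2/(4\pi^2)$.

(c) The hypothesis of Lemma 6 holds with $k=0$, and $\varepsilon\le4e^{-\delta u/27}$. Consider the arcs $\Omega_0=[0,10u]$ and $\Omega_1=[15u,25u]$ of original vertices. Suppose that $(\xi,\xi')$ is good.

Start in $\Omega_0$. By (14), after $\xi$ steps of $\widehat B$ the projected position is at least $11u-2u/3\ge10u+h$. The chain has therefore passed the added path. By (13), the following $\xi'$ steps of $B$ run along the original cycle and end in $\Omega_1$.

Start instead in $\Omega_1$. In the lift to $\mathbb Z$, the steps of $B$ then begin beyond $25u$ and end in $[30u,40u]$. None of them leaves a branching vertex, since the next such vertex is $40u$. The chain ends in $\Omega_0$.

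Thus $\Pi$ sends each point of either arc into the other arc with probability at least $1-\varepsilon$. As in Lemma 6,

$$\nu(q_d)\ge d/(5\varepsilon)\ge e^{cn}.$$

Finally, let $Y=\Pi^2$. It has order $n/2$ and a positive diagonal, and it is irreducible because it dominates a positive multiple of $B$. By Lemma 1(b), Lemma 3 applies to $Y$ with $a=n/(1-\gamma(Y))$. Put $m'=\lceil2a\rceil$. A step of $Y$ leaves either arc with probability at most $2\varepsilon$. Comparing one row from each arc gives

$$\frac12\ge\tau\Big(\frac1{m'}\sum_{t=0}^{m'-1}Y^t\Big)\ge1-2(m'-1)\varepsilon\ge1-4a\varepsilon.$$

Hence $\gamma(Y)\ge1-8n\varepsilon$. Every eigenvalue of $\Pi$ is an eigenvalue of the full product over one period. The asymptotic convergence factor is therefore at least

$$\gamma(Y)^{1/(4d)}\ge1-8n\varepsilon\ge1-e^{-cn}.\qquad\square$$

Theorem 3 shows that both the square and the exponential in Corollary 1 are necessary, even when $\mu\le2$. For a concrete case, take the shift $\delta=0.95$ used in [1] and $d=9600$. Then $u=1520$, $n=93{,}220$ and $\varepsilon<2.4\cdot10^{-23}$. The estimates above, whose constants we have not optimized, give a halving time below $10^{11}$ for $q\equiv1$ and above $10^{25}$ for $q_d$.

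The spectral statement in Theorem 3(c) shows that the slowdown does not come from our choice of seminorm. It also limits what the common norm approach of [1, Theorem 13] can give for the shifted method. Suppose that, in some submultiplicative norm, $U(I-U)(I-U)^{\#}$ has norm at most $\theta$ for both iteration matrices $U$ used by $q_d$ in Example 2. Modulo the span of $e$, this matrix acts as $U$ does. Hence $\theta$ is at least the asymptotic convergence factor of $q_d$, and $\theta\ge1-e^{-cn}$.

## 5. Conclusions

For irreducible singular M-matrices with a regular outer splitting and weak regular inner splittings, the shifted alternating two-stage method converges under every schedule. Neither bounded inner counts nor a common contracting norm is needed. The stationary rates, however, do not carry over to variable schedules. Even when $\mu\le2$, a second inner iteration at every step can square the halving time, and a second inner iteration at half of the steps can make it exponential. For bounded $\mu$, nothing worse can happen.

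For the schedules $q_d$ and problems with $K\le\Lambda$, the worst case has exponent of order $\min\{d,\Lambda^2/d\}$. Schedules of bounded period, and schedules that hold each choice for at least order $K^2$ steps, keep the stationary guarantee $O(K^2)$.

Our bounds match up to constants, including constants in the exponent. The examples are nonsymmetric and have $\mu\le2$, so they do not settle the symmetric case or the optimal dependence on $\mu$ separately from $\kappa$.
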